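# How Often Is a Signal the Worst Case? A Trichotomy at the Optimal Compression Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the optimal worst-case error for encoding a signal class with $R$ bits is of order $R^{-s}$. We ask at how many of the budgets $R=2,4,\dots,2^N$ *one and the same* signal can force an error of this order. For images of the unit ball of a Banach space $X$ in a Hilbert space, and $s>1/2$, the worst possible behaviour takes exactly three forms. The number is bounded if $X$ is superreflexive, of order $\log^*N$ (the iterated logarithm) if $X$ is B-convex but not superreflexive, and of order $N$ otherwise. This gives a converse to Talagrand's ellipsoid theorem, and extends that theorem from uniform convexity to Rademacher type with an optimal loss. We also determine the endpoint of the phase transition of Grohs, Klotz and Voigtlaender for Besov and Sobolev balls. It is governed by $\ell^q$ for $B^\tau_{p,q}$, and by $\ell^2$ for $W^{m,p}$ with any $p\in[1,\infty]$.

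**Keywords:** Rate distortion theory, Phase transition, Generic chaining, Superreflexivity, Besov spaces, Sobolev spaces.

**MSC classification:** 41A46, 46B07, 68P30.

## 1 Introduction

A minimax lower bound for lossy compression provides a badly encoded signal for each bit budget, but this signal may change with the budget. Grohs, Klotz and Voigtlaender [GKV] showed that, up to an arbitrarily small loss in the exponent, it need not change. Each Besov or Sobolev ball carries a probability measure under which almost every signal defeats a given coding scheme at all rates above the optimal one. We study what remains of this when no loss is permitted.

### 1.1 Hard octaves

Let $\mathcal S$ be a bounded subset of a Hilbert space $\mathcal H$. A *codec* $\mathcal C$ is a sequence of maps $E_R:\mathcal S\to\{0,1\}^R$ and $D_R:\{0,1\}^R\to\mathcal H$. The best worst-case error with $R$ bits, and the best average error under a Borel probability measure $\mu$ on $\mathcal S$, are
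$$\delta_R(\mathcal S)=\inf_{|A|\le 2^R}\ \sup_{x\in\mathcal S}\operatorname{dist}(x,A),\qquad \delta_R(\mu)=\inf_{|A|\le 2^R}\int\operatorname{dist}(x,A)\,d\mu(x).$$
We say that $\mathcal S$ *has rate* $s$ if $\delta_R(\mathcal S)\asymp R^{-s}$. We call $\mathcal S$ an *$X$-class* if $\mathcal S=T(B_X)$, where $B_X$ is the closed unit ball of the Banach space $X$ and $T:X\to\mathcal H$ is bounded and linear.

**Definition 1.1.** For a codec $\mathcal C$ on a class $\mathcal S$ of rate $s$, set
$$\rho_k(x)=2^{ks}\,\|x-D_{2^k}(E_{2^k}(x))\|,\qquad k\in\mathbb N.$$
The octave $k$ is *$\theta$-hard* for $x$ if $\rho_k(x)\ge\theta$. We write
$$h_{\mathcal C}(N,\theta)=\max_{x\in\mathcal S}\#\{k\le N:\rho_k(x)\ge\theta\}.$$

For small $\theta$, every octave is $\theta$-hard for some signal. The question is how well a codec can distribute the hard octaves among different signals.

### 1.2 Contributions

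#### 1.2.1 The trichotomy

A Banach space is *superreflexive* if it has an equivalent uniformly convex norm. It is *B-convex* if it does not contain the spaces $\ell^1_n$ uniformly. The first property implies the second, and James [J] showed that the converse fails. Let $\log^*N$ be the number of applications of $\log_2$ needed to bring $N$ to a value at most $1$.

**Theorem 1.2.** *Let $X$ be a Banach space and $s>1/2$.*

1. *If $X$ is superreflexive, every $X$-class of rate $s$ has a codec with $h_{\mathcal C}(N,\theta)\le C_\theta$ for all $N$ and $\theta>0$.*
2. *If $X$ is B-convex, every $X$-class of rate $s$ has a codec with $h_{\mathcal C}(N,\theta)\le C_\theta\log^*N$ for all $N\ge2$ and $\theta>0$.*
3. *If $X$ is not superreflexive, there is an $X$-class of rate $s$ on which every codec satisfies $h_{\mathcal C}(N,\frac14)\ge\frac1{20}\log^*N$ for all $N$.*
4. *If $X$ is not B-convex, there is an $X$-class of rate $s$ on which every codec satisfies $h_{\mathcal C}(N,\frac14)\ge N/4$ for all $N$.*

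*Proof.* Part 1 is a consequence of Talagrand's theorem; see Appendix A. Part 2 follows from Theorem 1.3. Parts 3 and 4 are proved in Section 4. ∎

Thus there are two gaps. If $o(N)$ hard octaves can be achieved on all $X$-classes of rate $s$, then so can $O(\log^*N)$. If $o(\log^*N)$ can be achieved, then so can $O(1)$.

*Remark.* The threshold $1/2$ cannot be lowered: for every $s<1/2$ there is a B-convex space with linear growth (Appendix C). We do not decide the case $s=1/2$.

#### 1.2.2 Quantitative upper bounds

The space $X$ is B-convex exactly when $X^*$ has a Rademacher type larger than $1$. This type controls the normalized errors.

**Theorem 1.3.** *Let $X^*$ have type $r'\in(1,2]$, let $1/r+1/r'=1$, and let $\mathcal S$ be an $X$-class of rate $s>1/2$. There is $C>0$ with the following properties.*

1. *Some codec satisfies $\sum_{k\le N}\rho_k(x)^r\le C\log^*N$ for all $x\in\mathcal S$ and $N\ge2$.*
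2. *Every Borel probability measure $\mu$ on $\mathcal S$ satisfies $\sum_{k\ge1}\big(2^{ks}\delta_{2^k}(\mu)\big)^r\le C$.*

*Proof.* See Section 3. ∎

By Theorem 1.2, the factor $\log^*N$ is optimal for *every* non-superreflexive space to which Theorem 1.3 applies. It disappears for average errors. In particular, no measure on such a class has average error of the minimax order along an unbounded sequence of budgets.

#### 1.2.3 The endpoint for Besov and Sobolev balls

**Theorem 1.4.** *Let $\Omega\subset\mathbb R^d$ be a nonempty bounded Lipschitz domain. Let $\mathcal S\subset L^2(\Omega)$ be the unit ball of one of the following spaces:*

- *$B^\tau_{p,q}(\Omega)$, with $p,q\in(0,\infty]$ and $\tau>d(\frac1p-\frac12)_+$; then put $s=\tau/d$ and $r=q$;*
- *$W^{m,p}(\Omega)$, with $p\in[1,\infty]$, $m\in\mathbb N$ and $m>d(\frac1p-\frac12)_+$; then put $s=m/d$ and $r=2$.*

*Then the following hold.*

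1. *Some codec satisfies $\sup_{f\in\mathcal S}\|(\rho_k(f))_k\|_{\ell^r}<\infty$.*
2. *There is $c>0$ such that, for each positive sequence with $\|a\|_{\ell^r}\le1$, some Borel probability measure $\mathbb P$ on $\mathcal S$ satisfies*
$$\mathbb P\{f:\|f-g\|_{L^2}\le c\,a_k2^{-ks}\}\le2^{-2^{k+1}}\qquad\text{for all }g\in L^2(\Omega),\ k\in\mathbb N.$$

*Proof.* See Section 5. ∎

Given any codec, a union bound in Part 2 yields a signal with $\rho_k>ca_k$ for all $k$. For a Sobolev ball, the optimal number of $\theta$-hard octaves is therefore of order $\theta^{-2}$ as $\theta\to0$, whatever the value of $p$.

**Corollary 1.5.** *In this setting, let $\beta\ge0$. There exist a Borel probability measure $\mathbb P$ on $\mathcal S$ and $c>0$ with*
$$\mathbb P\{f:\|f-g\|_{L^2}\le\varepsilon\}\le2^{-c\,(\varepsilon\log^\beta(1/\varepsilon))^{-1/s}}\quad\text{for all }g\text{ and all small }\varepsilon$$
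*if and only if $\beta>1/r$ or $r=\infty$.*

*Proof.* The condition says that $(k^{-\beta})_k\in\ell^r$. For sufficiency, apply Part 2 with $a_k$ proportional to $k^{-\beta}$, and use monotonicity in $\varepsilon$.

Conversely, the estimate implies that balls of radius $c'k^{-\beta}2^{-ks}$ have measure at most $2^{-2^{k+1}}$, for small $c'$ and large $k$. By the Borel–Cantelli lemma, the codec from Part 1 has $\rho_k(f)\ge c'k^{-\beta}$ for some $f$ and all large $k$. Hence $(k^{-\beta})_k\in\ell^r$. ∎

Among these classes, the small-ball estimate behind [GKV, Theorem 1.5] can therefore hold at the optimal exponent only for Besov balls with $q=\infty$.

### 1.3 Related literature

Matt, Riegler and Voigtlaender [MRV] recently extended the critical measures of [GKV] to very general classes, including compact convex sets. Related dimension theories are due to Kloeckner [K] and Helfter [He]. These results identify exponents, and both [GKV] and [MRV, Remark 1.11] expressly make no claim about the phase transition at the optimal rate. Kerkyacharian and Picard [KP] observed that metric entropy does not detect the fine index of Besov-type classes. Theorem 1.4 shows that individual errors do.

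The closest predecessor of Theorems 1.2 and 1.3 comes from generic chaining. In our terms, Talagrand's ellipsoid theorem [T, §4.1] bounds the normalized errors in $\ell^r$ for uniformly convex bodies of power type $r$. Van Handel [vH] reproved it by interpolation and treated further geometries, such as $\ell^q$-balls relative to an unconditional basis. Part 1 of Theorem 1.2 and several upper bounds in Theorem 1.4, including the Sobolev case $p>1$, belong to this theory. To our knowledge, the extension to Rademacher type, the converse, and the iterated logarithm are new.

We borrow several tools. Lemma 3.1 is a known estimate; compare [P1, Chapter 9] and [LL]. The idea of obtaining large branching from repeated blocks of a Brunel–Sucheston sequence is due to Ostrovskii and Randrianantoanina [OR], who used it to embed diamond graphs. Estimating small balls through one level of a random series follows [MMR] and [GKV]; we combine it with a stopping rule of the kind familiar from martingale theory.

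### 1.4 Outline

Section 2 collects elementary facts on codebooks. Sections 3 and 4 prove the general upper and lower bounds, and Section 5 treats Besov and Sobolev balls. The appendices contain proofs of two known results in the form we need, and the counterexample for $s<1/2$.

### 1.5 Notation

All spaces are real, $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. Implied constants may depend on the class, but not on the signal, the octave or the measure.

A space has *type* $t$ if $\mathbb E\|\sum\pm z_i\|^t\lesssim\sum\|z_i\|^t$ for independent random signs. Superreflexivity and B-convexity are both self-dual; see [P3] for background. For an operator $u$ defined on a Hilbert space, set
$$\ell(u)=\sup\Big(\mathbb E\Big\|\sum_i g_i\,u\xi_i\Big\|^2\Big)^{1/2}.$$
The supremum runs over finite orthonormal systems $(\xi_i)$, and the $g_i$ are independent standard Gaussians.

## 2 General results on codebooks

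Call a sequence of finite nonempty sets $A_k\subset\mathcal H$ *admissible* if $\log_2|A_k|\lesssim2^k$, and put
$$d_k(x)=2^{ks}\operatorname{dist}(x,A_k).$$
For a suitable fixed $k_0$, nearest-point encoding gives a codec with $\rho_{k+k_0}=2^{k_0s}d_k$ and with $\rho_1,\dots,\rho_{k_0}$ bounded on $\mathcal S$. It therefore suffices to prove our upper bounds for the $d_k$ of an admissible sequence.

We will twice obtain a recursion of the form
$$d_k\le\sigma_k+\tfrac12d_{k-1}+C2^{-k},\qquad k\ge1.\tag{2.1}$$
For $r\ge1$, the triangle inequality then gives
$$\|d\|_{\ell^r([N])}\le2\|\sigma\|_{\ell^r([N])}+d_0+2C.\tag{2.2}$$

The lower bounds rest on the following observation.

**Lemma 2.1.** *Let $Z$ be a uniformly random vertex of an $n$-dimensional cube of diameter $\Delta>0$ in a Hilbert space. Then $\Pr(\|Z-g\|\le\Delta/4)\le2^{-n/8}$ for every point $g$.*

*Proof.* In each edge direction, one of the two coordinate values is at distance at least $\Delta/(2\sqrt n)$ from the coordinate of $g$. Mark one such value. A vertex within $\Delta/4$ of $g$ has at most $n/4$ marked coordinates. By Hoeffding's inequality, this has probability at most $e^{-n/8}$. ∎

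## 3 Proof of the upper bounds

Let $\mathcal S=T(B_X)$ be as in Theorem 1.3. We first encode modulo a subspace of dimension $2^k$, and then restore the missing component.

### 3.1 Encoding modulo subspaces

**Lemma 3.1.** *There are subspaces $V_k\subset\mathcal H$ with $\dim V_k\le2^k$ and $\ell(T^*|_{V_k^\perp})\lesssim2^{k(1/2-s)}$.*

*Proof.* See Appendix B. ∎

Let $P_k$ and $Q_k$ be the orthogonal projections onto $V_k$ and $V_k^\perp$.

We use the majorizing measure theorem [T, Theorem 2.4.1]. For a subset $K$ of a Hilbert space, let $w(K)$ be the supremum, over finite $F\subset K$, of the expected maximum of the canonical Gaussian process on $F$. If $w(K)<\infty$, there are sets $K_k\subset K$ with $|K_k|\le2^{2^k}$ and
$$\sup_{z\in K}\sum_k2^{k/2}\operatorname{dist}(z,K_k)\le C\,w(K),$$
where $C$ is universal.

**Lemma 3.2.** *For every finitely supported sequence $b\ge0$, there are nonempty sets $B_k(b)\subset\mathcal S$ with $|B_k(b)|\le2^{2^k}$ and*
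$$\sum_k b_k\,2^{ks}\operatorname{dist}\big(x,B_k(b)+V_k\big)\le C\|b\|_{\ell^{r'}}\qquad\text{for all }x\in\mathcal S.$$
*The constant does not depend on $b$.*

*Proof.* Put $c_k=b_k2^{k(s-1/2)}$ and define $\Lambda x=(c_kQ_kx)_k\in\bigoplus_k\mathcal H$. Given a finite set $F\subset\mathcal S$, let $G_k$ be independent standard Gaussian vectors in $\operatorname{span}Q_kF\subset V_k^\perp$. The canonical process on $\Lambda F$ is $\sum_kc_k\langle x,G_k\rangle$. The symmetry of the $G_k$, the type of $X^*$ and Lemma 3.1 give
$$\mathbb E\max_{x\in F}\sum_kc_k\langle x,G_k\rangle\le\mathbb E\Big\|\sum_kc_kT^*G_k\Big\|\lesssim\Big(\sum_kc_k^{r'}\,\mathbb E\|T^*G_k\|^{r'}\Big)^{1/r'}\lesssim\|b\|_{\ell^{r'}}.$$
Hence $w(\Lambda\mathcal S)\lesssim\|b\|_{\ell^{r'}}$. Apply the majorizing measure theorem to $\Lambda\mathcal S$, and let $B_k(b)$ consist of one preimage of each point of $K_k$. The claim follows from
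$$2^{k/2}\|\Lambda x-\Lambda x'\|\ge b_k2^{ks}\|Q_k(x-x')\|.\qquad∎$$

### 3.2 Restoring the subspaces

**Lemma 3.3.** *Let $(B_k)$ be admissible and $\sigma_k(x)=2^{ks}\operatorname{dist}(x,B_k+V_k)$. There is an admissible sequence $(A_k)$, with $A_0=\{0\}$, for which (2.1) holds on $\mathcal S$.*

*Proof.* Set $\gamma_0=\sup_{\mathcal S}\|x\|$ and $\kappa=2^{-s-2}$. Let $M_k$ be a $\kappa$-net of the unit ball of $V_k$ with at most $(3/\kappa)^{2^k}$ points. Let $A_k$ consist of $0$ and all points
$$Q_kz+P_ka+\gamma_02^{-l}v,\qquad z\in B_k,\quad a\in A_{k-1},\quad v\in M_k,\quad 0\le l\le\lceil(s+1)k\rceil.$$
Then $\log_2|A_k|\le\log_2|A_{k-1}|+C2^k$, so the sequence is admissible.

Given $x\in\mathcal S$, let $a$ be a nearest point of $A_{k-1}$. Since $\|x-a\|\le\gamma_0$, one of the numbers $\gamma=\gamma_02^{-l}$ satisfies
$$\|x-a\|\le\gamma\le2\|x-a\|+\gamma_02^{-(s+1)k}.$$
Write $x=Q_kx+P_ka+P_k(x-a)$, and approximate the last term by some $\gamma v$ with error at most $\kappa\gamma$. This gives $\operatorname{dist}(x,A_k)\le2^{-ks}\sigma_k(x)+\kappa\gamma$. Multiplying by $2^{ks}$ yields (2.1). ∎

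### 3.3 Proof of Theorem 1.3

**Part 1.** The best weight $b$ in Lemma 3.2 depends on the signal, so the encoder has to transmit it. At octave $k$ it can afford to describe about $2^k$ entries of $b$. This is the source of the iterated logarithm.

Define $t_1=1$, $t_{i+1}=2^{t_i}$ and $I_i=\mathbb N\cap[t_i,t_{i+1})$. Within the nonnegative part of the unit ball of $\ell^{r'}(I_i)$, choose a $\frac12$-net $W_i$ with $|W_i|\le5^{|I_i|}$. For $k\in I_i$, set
$$B_k=\bigcup_{b\in W_i}B_k(b).$$
Since $|I_i|\le2^k$, we have $|B_k|\le10^{2^k}$. Let $\sigma_k$ be as in Lemma 3.3. Duality and Lemma 3.2 give
$$\|\sigma(x)\|_{\ell^r(I_i)}\le2\max_{b\in W_i}\sum_{k\in I_i}b_k\sigma_k(x)\le2C$$
for all $i$ and all $x\in\mathcal S$. At most $1+\log^*N$ of the intervals $I_i$ meet $[N]$. Lemma 3.3 and (2.2) now prove the claim.

**Part 2.** Put
$$\bar\sigma_k=\inf_{|B|\le2^{2^k}}2^{ks}\int\operatorname{dist}(x,B+V_k)\,d\mu(x).$$
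Integrating Lemma 3.2 gives $\sum b_k\bar\sigma_k\le C\|b\|_{\ell^{r'}}$ for every $b$. Therefore $\|\bar\sigma\|_{\ell^r}\le C$. Choose $B_k$ attaining the infimum up to $2^{-k}$, apply Lemma 3.3, and integrate (2.1). Then (2.2) bounds $(\int d_k\,d\mu)_k$ in $\ell^r$, uniformly in $\mu$. ∎

## 4 Proof of the lower bounds

### 4.1 Building signal classes from cubes

Put $n_k=2^{k+4}$. On $\mathbb R^{n_k}$ we use the normalized norms $|z|_p=(n_k^{-1}\sum|z_i|^p)^{1/p}$. Let $\mathcal H=\bigoplus_{k\ge1}(\mathbb R^{n_k},|\cdot|_2)$.

**Lemma 4.1.** *Let $s>1/2$, and let $T_k:X\to\mathbb R^{n_k}$ be linear maps with*
$$|T_ky|_1\le C_0\|y\|\qquad\text{and}\qquad T_k(B_X)\supset\{0,1\}^{n_k}.$$
*Then $Ty=(2^{-ks}T_ky)_k$ defines an $X$-class of rate $s$. For every codec on this class there are vertices $\omega_k^*\in\{0,1\}^{n_k}$ such that $\rho_k(Ty)>1/4$ whenever $y\in B_X$ and $T_ky=\omega_k^*$.*

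*Proof.* In orthonormal coordinates, the $k$-th block of $Ty$ has $\ell^1$-norm at most $4C_02^{-k(s-1/2)}\|y\|$. By [GKV, Proposition 3.5], sequences with blocks of length $\asymp2^k$ and $\ell^1$-norm at most $2^{-\alpha k}$, where $\alpha>0$, can be encoded in $\ell^2$ with error $O(R^{-\alpha-1/2})$. Hence $\delta_R(T(B_X))\lesssim R^{-s}$.

The cube $2^{-ks}\{0,1\}^{n_k}$ has diameter $2^{-ks}$. Project any set of $2^{2^k}$ codewords onto the $k$-th block. By Lemma 2.1, the fraction of vertices within $2^{-ks}/4$ of a projected codeword is at most $2^{2^k}2^{-2^{k+1}}<1$. This provides $\omega_k^*$. It also shows $\delta_{2^k}(T(B_X))\ge2^{-ks}/4$, so the rate is $s$. ∎

We will use Helly's lemma in the following form. Let $\phi_1,\dots,\phi_M\in X^*$ and $\xi\in\mathbb R^M$ satisfy $|\sum a_i\xi_i|\le\frac12\|\sum a_i\phi_i\|$ for all $a\in\mathbb R^M$. Then some $y\in B_X$ has $\phi_i(y)=\xi_i$ for all $i$.

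*Proof of Theorem 1.2, Part 4.* For $l\ge0$, let $J_l=\mathbb N\cap[2^l,2^{l+1})$ and $M=\sum_{k\in J_l}n_k$. As $X^*$ is not B-convex, it contains $\phi_1,\dots,\phi_M$ with
$$2\|a\|_1\le\Big\|\sum a_i\phi_i\Big\|\le4\|a\|_1.$$
The map $y\mapsto(\phi_i(y))_i$ has norm at most $4$ into $\ell^\infty_M$. By Helly's lemma, the image of $B_X$ contains $[-1,1]^M$. Split the coordinates of this map into maps $T_k$, $k\in J_l$.

Lemma 4.1 applies, and for each $l$ a single $y\in B_X$ satisfies $T_ky=\omega_k^*$ for all $k\in J_l$. The last interval $J_l$ contained in $[N]$ has at least $N/4$ elements. ∎

*Remark.* Choosing the vertices at random gives a measure with $2^{ks}\delta_{2^k}(\mu)\ge1/8$ for all $k\in J_l$. Thus the validity of Part 2 of Theorem 1.3 for some finite $r$ characterizes B-convexity.

### 4.2 Threshold arrays in non-superreflexive spaces

**Lemma 4.2.** *Suppose that $X$ is not superreflexive. For all $M,L\in\mathbb N$ there are $\phi_{j,u}\in X^*$, indexed by $j\in[M]$ and $u\in[L]$, such that:*

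*(a) $\frac1M\sum_j\max_u|\phi_{j,u}(y)|\le32\|y\|$ for all $y\in X$;*

*(b) for each $t\in\{0,\dots,L\}^M$, some $y\in B_X$ satisfies $\phi_{j,u}(y)=\mathbf 1_{u\le t_j}$ for all $j,u$.*

*Proof.* Some nonreflexive space is finitely representable in $X^*$. By a theorem of Brunel and Sucheston (see [OR, Lemma 2.2 and Theorem 2.3]), so is a space with a basis $(e_i)$ whose norm $\|\cdot\|_0$ has two properties:

- it is unchanged when the coefficients are spread out, keeping their order;
- it does not increase when two neighbouring coefficients are merged into their sum.

**Step 1** *(An averaging inequality).* Put $z_j=e_{2j-1}-e_{2j}$ and $\lambda=\|\sum_{j\le M}z_j\|_0>0$. Deleting a term of $\sum c_jz_j$ does not increase its norm, since this amounts to merging the two coefficients of that term. Spreading and the triangle inequality give $\|\sum c_iz_i\|_0\le2\|\sum c_ie_i\|_0$.

Let $v=\sum_{j\le M}(a_je_{2j-1}+a_j'e_{2j})$. The preceding facts imply $\|\sum a_jz_j\|_0\le2\|v\|_0$. A cyclic shift of $(a_1,\dots,a_M)$ at most doubles the norm of $\sum a_jz_j$, because the shifted vector is a sum of two vectors obtained by deleting terms and shifting indices. Averaging over all cyclic shifts gives
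$$\frac\lambda M\Big|\sum_ja_j\Big|\le4\|v\|_0.\tag{4.1}$$

**Step 2** *(The functionals).* Relabel the first $M(L+1)$ basis vectors lexicographically as $e_{j,u}$, with $j\in[M]$ and $u\in[L+1]$. Let $\iota$ embed their span into $X^*$ with $\|v\|_0\le\|\iota v\|\le2\|v\|_0$. Define
$$\phi_{j,u}=\frac{8M}\lambda\,\iota(e_{j,u}-e_{j,L+1}).$$
For any indices $u_j$ and any signs, separating the positive and negative terms gives
$$\Big\|\sum_j\pm\phi_{j,u_j}\Big\|\le\frac{8M}\lambda\cdot2\cdot2\lambda=32M.$$
This proves (a).

For (b), let $v=\sum a_{j,u}(e_{j,u}-e_{j,L+1})$. In row $j$, merge the first $t_j$ coefficients into one and the remaining ones into another; if $t_j=0$, insert a zero by spreading. Then (4.1) yields
$$\Big|\sum_{j,u}a_{j,u}\mathbf 1_{u\le t_j}\Big|\le\frac{4M}\lambda\|v\|_0\le\frac12\Big\|\sum_{j,u}a_{j,u}\phi_{j,u}\Big\|.$$
Helly's lemma completes the proof. ∎

### 4.3 Proof of Theorem 1.2, Part 3

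The binary digits of the thresholds $t_j$ can be found by bisection. Bisection is adaptive, whereas $T$ must be linear. We resolve this by giving each possible history of the search its own octave.

**Step 1** *(A forest on $\mathbb N$).* Partition $\mathbb N$ recursively into consecutive intervals $\Gamma_1,\Gamma_2,\dots$. If $i\in\{1,2,4,\dots\}$, let $\Gamma_i$ be a single point, called a root. Otherwise, let $\Gamma_i$ contain one point for each pair $(k,\omega)$ with $k\in\Gamma_{i-1}$ and $\omega\in\{0,1\}^{n_k}$. Call this point the *$\omega$-child* of $k$. The intervals $\Gamma_i$ with $2^l\le i<2^{l+1}$ form a tree with $2^l$ generations.

The numbers $K_i=\max\Gamma_i$ satisfy $K_1=1$ and
$$K_{i+1}\le K_i\big(1+2^{2^{K_i+4}}\big)\le2^{2^{K_i+5}}.$$
Hence $\log^*K_{i+1}\le\log^*K_i+5$, and $\log^*K_i\le5i$. If tree $l$ is the last one contained in $[N]$, then $N<K_{2^{l+2}-1}$. Consequently,
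$$2^l\ge\tfrac1{20}\log^*N.\tag{4.2}$$

**Step 2** *(The operators).* Fix a tree, with $m=2^l$ generations. Apply Lemma 4.2 with $L=2^m$ and with $M$ equal to the largest $n_k$ in this tree. For each vertex $k$, fix a map $\pi_k:[M]\to[n_k]$ with fibres of equal size.

Let $k_1,\dots,k_i=k$ be the path from the root to $k$, where $k_{\nu+1}$ is the $\omega^\nu$-child of $k_\nu$. Define
$$u_k(j)=2^{m-i}+\sum_{\nu<i}\omega^\nu_{\pi_{k_\nu}(j)}2^{m-\nu}\in[L],\qquad (T_ky)_a=\frac{n_k}M\sum_{j:\,\pi_k(j)=a}\phi_{j,u_k(j)}(y).$$
Lemma 4.2(a) gives $|T_ky|_1\le32\|y\|$.

**Step 3** *(Every branch is realized).* A *branch* is a path $k_1,\dots,k_m$ from the root, with labels $\omega^1,\dots,\omega^{m-1}$, together with an arbitrary final label $\omega^m\in\{0,1\}^{n_{k_m}}$. Given a branch, set
$$t_j=\sum_{\nu=1}^m\omega^\nu_{\pi_{k_\nu}(j)}2^{m-\nu},$$
and take $y\in B_X$ from Lemma 4.2(b). We have $u_{k_i}(j)\le t_j$ exactly when $\omega^i_{\pi_{k_i}(j)}=1$. Therefore
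$$T_{k_i}y=\omega^i\qquad\text{for all }i\in[m].\tag{4.3}$$
Every pair $(k,\omega)$ occurs on some branch, so Lemma 4.1 applies to the maps $T_k$ from all the trees.

**Step 4** *(Completing the proof).* Given a codec and $N$, start at the root of the last tree contained in $[N]$. At each vertex $k$, follow the label $\omega_k^*$ from Lemma 4.1. By (4.3), this branch produces a signal with $2^l$ octaves in $[N]$ that are $\frac14$-hard. Now use (4.2). ∎

*Remark.* If $X$ is separable, $T$ can be made injective in Parts 3 and 4. It suffices to append the coordinates $(2^{-i}y_i^*(y))_i$, where $(y_i^*)\subset B_{X^*}$ separates points. This changes neither the rate nor the lower bounds.

## 5 Examples

We now prove Theorem 1.4. By [GKV, Theorems 4.1 and 4.2], all balls in that theorem satisfy $\delta_R\lesssim R^{-s}$; the matching lower bound is classical and also follows from Part 2.

We use sufficiently regular, compactly supported, real orthonormal wavelets, as in [GKV, Theorems C.1 and C.2]. If $c_j$ is the coefficient vector at level $j$, the quasi-norm of $B^\tau_{p,q}(\mathbb R^d)$ is equivalent to $\|\beta\|_{\ell^q}$, where
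$$\beta_j=2^{j(\tau+d/2-d/p)}\|c_j\|_{\ell^p}.\tag{5.1}$$
Besov spaces on $\Omega$ are defined by restriction.

### 5.1 Construction of the codecs

**Step 1** *(Besov balls).* Choose $\eta>0$ with $\tau-\eta d>d(\frac1p-\frac12)_+$, and let $\mathcal S^\pm$ be the unit ball of $B^{\tau\pm\eta d}_{p,\infty}(\Omega)$. Since $\delta_R(\mathcal S^\pm)\lesssim R^{-(s\pm\eta)}$, the star-shaped set
$$\mathcal K_k=2^{k\eta}\mathcal S^++2^{-k\eta}\mathcal S^-$$
has a $C2^{-ks}$-net $M_k$ with at most $2^{2^{k+1}}$ points.

Each $f\in\mathcal S$ has an extension with $\|\beta\|_{\ell^q}\lesssim1$. Splitting its expansion into the levels $jd\le k$ and $jd>k$ shows that
$$f\in u_k\mathcal K_k,\qquad\text{where }u_k=C\sup_j2^{-\eta|k-jd|}\beta_j.$$
Summing geometric series gives $\|u\|_{\ell^q}\le U$ for a constant $U$ independent of $f$. The admissible sets $A_k=\bigcup_{l=0}^kU2^{-l}M_k$ satisfy $d_k(f)\lesssim u_k+2^{-k}$, as required.

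**Step 2** *(Sobolev balls).* It suffices to embed $W^{m,p}(\Omega)$ into $B^m_{\tilde p,2}(\Omega)$ for some $\tilde p$ with $m>d(1/\tilde p-1/2)_+$. For $p>1$, the classical embedding with $\tilde p=\min\{p,2\}$ does this; see [GKV, Section 4.2].

For $p=1$, choose $\tilde p<1$ close enough to $1$. Extend $f\in\mathcal S$ to a function $F$ supported in a fixed ball $B$, with $\|F\|_{W^{m,1}}\lesssim1$. Let $\Delta_j$ be the Littlewood–Paley blocks. For $j\ge1$ their symbols are $\varphi(2^{-j}\xi)$, with $\varphi\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Writing $|\xi|^{2m}=\sum_{|\alpha|=m}c_\alpha\xi^{2\alpha}$, we obtain
$$2^{jm}\varphi(2^{-j}\xi)=\sum_{|\alpha|=m}\varphi_\alpha(2^{-j}\xi)\,\xi^\alpha,\qquad\varphi_\alpha(\xi)=c_\alpha\varphi(\xi)\xi^\alpha|\xi|^{-2m}.$$
Thus $G=(\sum_{j\ge1}|2^{jm}\Delta_jF|^2)^{1/2}$ is dominated by finitely many smooth Littlewood–Paley square functions of the $\partial^\alpha F$. These operators are of weak type $(1,1)$ [G, Theorem 6.1.2], so $\|G\|_{L^{\tilde p}(2B)}\lesssim1$.

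Outside $2B$, the function $G$ decays rapidly, uniformly in $f$, because the kernels are Schwartz functions. Likewise, $\Delta_0F$ is uniformly bounded and rapidly decaying. Minkowski's inequality now gives
$$\|F\|_{B^m_{\tilde p,2}}\lesssim\|\Delta_0F\|_{L^{\tilde p}}+\|G\|_{L^{\tilde p}}\lesssim1.\qquad∎$$

### 5.2 Construction of the measures

In the Sobolev case put $\tau=m$. Fix one mother wavelet $\psi$, supported in a closed cube $Q$. Write $\psi_{j,\nu}=\psi(2^j\cdot-\nu)$ and $Q_{j,\nu}=2^{-j}(\nu+Q)$ for $\nu\in\mathbb Z^d$.

Throughout, $j=j_0+i$ with $i\in\mathbb N$. For a large fixed $j_0$, there are sets $\Lambda_i$ of $2^{id+5}$ indices whose cubes $Q_{j,\nu}$ are disjoint and lie in $\Omega$. Put $b_i=\max\{a_k:(i-1)d<k\le id\}$, so that $\|b\|_{\ell^r}\le1$. With independent random signs $\epsilon_{i,\nu}$, set
$$f=\sum_{i\ge1}b_i2^{-j\tau}\sum_{\nu\in G_i}\epsilon_{i,\nu}\psi_{j,\nu}.$$
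Here $G_i$ consists of exactly half of $\Lambda_i$ and may depend on the signs of earlier levels. The series converges in $L^2$, uniformly in the signs.

**Step 1** *(Small balls).* Let $(i-1)d<k\le id$, and condition on the signs of the levels before $i$. The projection of $f$ onto $\operatorname{span}\{\psi_{j,\nu}:\nu\in G_i\}$ is then a uniformly random vertex of a cube. This cube has dimension $2^{id+4}\ge2^{k+4}$ and diameter $\asymp b_i2^{-i\tau}\gtrsim a_k2^{-ks}$. Lemma 2.1 gives the required estimate.

It remains to choose the $G_i$ so that $f\in C\mathcal S$ for all signs, with $C$ independent of $a$. We then take $\mathbb P$ to be the law of $f/C$.

**Step 2** *(Besov balls).* Any fixed choice works, since (5.1) gives $\beta_j\lesssim b_i$.

**Step 3** *(Sobolev balls).* It is enough to bound $f$ in $W^{m,\infty}$. Let $f_i$ be the $i$-th partial sum, with $f_0=0$, and write $|g|_m(x)=\max_{|\alpha|\le m}|\partial^\alpha g(x)|$. Since $W^{m,2}=B^m_{2,2}$ and $\|b\|_{\ell^2}\le1$, we have $\|f_{i-1}\|_{W^{m,2}}\lesssim1$, whatever the earlier choices were.

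The function $f_{i-1}$ is a linear combination of the scaling functions at scale $2^{-j}$. After rescaling, its restriction to $Q_{j,\nu}$ lies in a fixed finite-dimensional subspace of $C^m(Q)$. Hence, for $|\alpha|\le m$,
$$\sup_{Q_{j,\nu}}|\partial^\alpha f_{i-1}|^2\lesssim2^{jd}\int_{Q_{j,\nu}}|\partial^\alpha f_{i-1}|^2.$$
Summing over the disjoint cubes gives
$$\sum_{\nu\in\Lambda_i}\sup_{Q_{j,\nu}}|f_{i-1}|_m^2\le C_1|\Lambda_i|.$$
So $|f_{i-1}|_m\le\sqrt{2C_1}$ on at least half of the cubes. Let $G_i$ consist of the first $|\Lambda_i|/2$ such indices, in a fixed order.

Outside the selected cubes, $|f_i|_m=|f_{i-1}|_m$. On them, $|f_i|_m\le\sqrt{2C_1}+\sup|\psi|_m$. By induction, this last bound holds everywhere for all $i$. It passes to $f$ by weak-$*$ compactness. ∎

## A The superreflexive case

We prove Talagrand's bound for every $s>0$, by a variant of van Handel's interpolation argument.

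**Proposition A.1.** *If $X$ is superreflexive, there is $r<\infty$ such that every $X$-class of rate $s>0$ has a codec with $\sup_x\sum_k\rho_k(x)^r<\infty$.*

*Proof.* By Pisier's renorming theorem [P3], we may assume that
$$\Big\|\frac{y+z}2\Big\|^r+c\|y-z\|^r\le\frac{\|y\|^r+\|z\|^r}2$$
for some $r\ge2$ and $0<c\le2^{-r}$. The norm of $\mathcal H$ satisfies the same inequality. Put $t_k=\lambda2^{ks}$, with $\lambda>0$ to be chosen. For $x\in\mathcal H$, let $y_k(x)$ minimize
$$\Phi_k^x(y)=\|y\|^r+t_k^r\|x-Ty\|^r.$$
Comparison with the midpoint gives, for $y=y_k(x)$ and all $z\in X$,
$$\Phi_k^x(z)-\Phi_k^x(y)\ge2c\big(\|y-z\|^r+t_k^r\|T(y-z)\|^r\big).\tag{A.1}$$

**Step 1** *(Residuals).* Let $x\in T(B_X)$ and $u_k=\|x-Ty_k(x)\|$. Then $\min\Phi_k^x\le1$ and
$$\min\Phi_k^x-\min\Phi_{k-1}^x\ge(1-2^{-sr})\,t_k^ru_k^r.$$
Summation gives $\sum_k(2^{ks}u_k)^r\lesssim\lambda^{-r}$.

**Step 2** *(Stability).* For $a\in\mathcal H$, write $y=y_k(x)$, $z=y_k(a)$, $v=\|x-a\|$ and $w=\|T(y-z)\|$. Add (A.1) for $x$ and for $a$, and apply the mean value theorem:
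$$4c\big(\|y-z\|^r+t_k^rw^r\big)\le2r\,t_k^r\,v\,(u_k+v+w)^{r-1}.$$
This implies first $w\le C(u_k+v)$, and then $\|y-z\|\le C_1t_k(u_k+v)$. The constants depend only on $c$ and $r$.

**Step 3** *(Codebooks).* Let $M_k$ be a $C_22^{-ks}$-net of $T(B_X)$ with at most $2^{2^k}$ points. Set $A_0=\{0\}$ and
$$A_k=\{0\}\cup\{Ty_k(a)+2^l\xi:\ a\in A_{k-1},\ \xi\in M_k,\ -k\le l\le C_3k\}.$$
This sequence is admissible. Let $a\in A_{k-1}$ be nearest to $x$. Then $v\le\|x\|$, so $\|y-z\|\le2^{C_3k}$ for a suitable integer $C_3$. Approximating $T(y-z)$ gives
$$d_k(x)\le2^{ks}u_k+C_2\big(2\|y-z\|+2^{-k}\big).$$
Choose $\lambda$ with $2^{s+1}C_1C_2\lambda=\frac12$. By Step 2, (2.1) holds with $\sigma_k=2\cdot2^{ks}u_k$. Step 1 and (2.2) finish the proof. ∎

## B Proof of Lemma 3.1

Replacing $\mathcal H$ by the closure of $T(X)$, we may assume that $\mathcal H$ is separable and $T^*$ is injective.

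The space $X^*$ is K-convex [P2]. The theorem of Figiel and Tomczak-Jaegermann [P1, Chapter 3] therefore provides a constant $K$ with the following property. Each $n$-dimensional subspace $F\subset X^*$ admits an isomorphism $u:\ell^2_n\to F$ with
$$\ell(u)\le K\sqrt n\qquad\text{and}\qquad\ell\big((u^{-1})^*\big)\le\sqrt n.$$

**Step 1** *(Halving the dimension).* Let $G\subset\mathcal H$ have dimension $n$, where $m<n\le2m$. Take $u$ for $F=T^*G$, and write $T^*|_G=uA$. Comparing support functions shows that $\overline{P_G\mathcal S}=A^*L$, where $P_G$ is the orthogonal projection onto $G$ and $L=u^*(B_{F^*})$.

Let $\alpha$ be the $m$-th largest singular value of $A$. Choose an $m$-dimensional subspace $Y\subset\ell_n^2$ on which $\|A^*z\|\ge\alpha\|z\|$. The gauge of $L$ has Gaussian second moment at most $n\le2m$ on $\ell_n^2$, and hence on $Y$. Its mean square on the unit sphere of $Y$ is thus at most $2$. Polar coordinates and Jensen's inequality give
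$$\operatorname{vol}_m(L\cap Y)\ge2^{-m/2}\operatorname{vol}_m(B_{\ell^2_m}).$$
The set $A^*(L\cap Y)$ is covered by $2^m$ balls of any radius exceeding $\delta_m(\mathcal S)$. Comparing volumes yields $\alpha\le2\sqrt2\,\delta_m(\mathcal S)$.

Let $G'\subset G$ be spanned by the first $m$ right singular vectors of $A$. Then
$$\ell(T^*|_{G\ominus G'})\le\alpha\,\ell(u)\lesssim m^{1/2-s}.$$

**Step 2** *(Iteration).* Apply Step 1 repeatedly, with $m$ running through powers of two. Every finite-dimensional $G$ then contains a subspace $V$ with $\dim V\le2^k$ and
$$\ell(T^*|_{G\ominus V})\lesssim\sum_{j\ge k}2^{j(1/2-s)}\lesssim2^{k(1/2-s)}.$$
This is where $s>1/2$ is used.

**Step 3** *(Passing to the limit).* Take increasing finite-dimensional subspaces $G_i$ with dense union, and corresponding subspaces $V^{(i)}$. Along a subsequence, the $V^{(i)}$ have a common dimension and orthonormal bases that converge weakly. Let $V_k$ be the span of the limits. For $\xi\perp V_k$, we have $P_{G_i\ominus V^{(i)}}\xi\to\xi$ in norm. The bound from Step 2 therefore passes to every finite orthonormal system in $V_k^\perp$. ∎

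## C Rates below one half

**Proposition C.1.** *For every $s\in(0,\frac12)$, there are a B-convex space $X$ and an $X$-class of rate $s$ on which every codec satisfies $h_{\mathcal C}(N,\frac12)\ge N/8$ for all $N$.*

*Proof.* Choose $p\in(1,2)$ with $\beta=\frac1p-\frac12>s$. Let $v_1$ be the space of sequences $(y_i)_{i\ge0}$ of bounded variation. Pisier and Xu [PX] proved that the real interpolation space $X=(v_1,\ell^\infty)_{1-1/p,\,p}$ has nontrivial type.

For $k\in J_l=\mathbb N\cap[2^l,2^{l+1})$, put $m_k=2^{2^k+1}$ and $L=\max_{k\in J_l}m_k$. Define
$$\Delta_ky=\big(y_{(i-1)L/m_k}-y_{iL/m_k}\big)_{i\in[m_k]}.$$
These maps are uniformly bounded from $v_1$ to $\ell^1$ and from $\ell^\infty$ to $\ell^\infty$, and hence from $X$ to $\ell^p$. For some $c>0$, all step sequences $y^t=c(\mathbf 1_{i<t})_i$ belong to $B_X$. Set
$$Ty=(c^{-1}2^{-ks}\Delta_ky)_k\in\bigoplus_k\ell^2_{m_k}.$$

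Schütt's estimate [S] gives $\delta_R(B_{\ell^p_m})\lesssim(\log_2(2m)/R)^\beta$ in $\ell^2_m$. Choose $\eta>0$ with $(1-\eta)\beta>s$. Spend $\lceil2^{k-\eta(k-j)}\rceil$ bits on each block $j\le k$, and discard the other blocks. This uses $O(2^k)$ bits, and the error is at most a constant times
$$\sum_{j\le k}2^{-js}2^{-(1-\eta)\beta(k-j)}+\sum_{j>k}2^{-js}\lesssim2^{-ks}.$$

For the lower bounds, fix $l$ and choose $t$ uniformly in $[L]$. For $k\in J_l$, the vector $c^{-1}\Delta_ky^t$ is uniform on the $m_k$ unit vectors. A ball of radius $\frac12$ contains at most one of them. Every codec therefore has $\rho_k(Ty^t)\ge\frac12$ with probability at least $\frac12$. This shows that the rate is $s$, and that some $Ty^t$ is $\frac12$-hard at half or more of the octaves in $J_l$. Take the last interval $J_l$ contained in $[N]$. ∎

## References

[G] L. Grafakos, *Classical Fourier Analysis*, 3rd ed., Springer, 2014.

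[GKV] P. Grohs, A. Klotz, F. Voigtlaender, *Phase transitions in rate distortion theory and deep learning*, Found. Comput. Math. 23 (2023). Numbering follows arXiv:2008.01011v1.

[He] M. Helfter, *Scales*, arXiv:2206.05231.

[J] R. C. James, *A nonreflexive Banach space that is uniformly nonoctahedral*, Israel J. Math. 18 (1974).

[K] B. Kloeckner, *A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces*, J. Topol. Anal. 4 (2012).

[KP] G. Kerkyacharian, D. Picard, *Entropy, universal coding, approximation, and bases properties*, Constr. Approx. 20 (2004).

[LL] W. V. Li, W. Linde, *Approximation, metric entropy and small ball estimates for Gaussian measures*, Ann. Probab. 27 (1999).

[MMR] V. Maiorov, R. Meir, J. Ratsaby, *On the approximation of functional classes equipped with a uniform measure using ridge functions*, J. Approx. Theory 99 (1999).

[MRV] H. Matt, E. Riegler, F. Voigtlaender, *Maximally spread out measures and implications for phase transitions in approximation theory*, arXiv:2608.30549.

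[OR] M. I. Ostrovskii, B. Randrianantoanina, *A new approach to low-distortion embeddings of finite metric spaces into non-superreflexive Banach spaces*, J. Funct. Anal. 273 (2017); arXiv:1609.06618.

[P1] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[P2] G. Pisier, *Holomorphic semi-groups and the geometry of Banach spaces*, Ann. of Math. 115 (1982).

[P3] G. Pisier, *Martingales in Banach Spaces*, Cambridge University Press, 2016.

[PX] G. Pisier, Q. Xu, *Random series in the real interpolation spaces between the spaces $v_p$*, Lecture Notes in Math. 1267, Springer, 1987.

[S] C. Schütt, *Entropy numbers of diagonal operators between symmetric Banach spaces*, J. Approx. Theory 40 (1984).

[T] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer, 2014.

[vH] R. van Handel, *Chaining, interpolation, and convexity*, Parts I and II, arXiv:1508.05906 and arXiv:1610.05199.
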